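# The Sample Cost of CN = CPCN: Nearly Tight Bounds for Black-Box Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ralaivola, Denis and Magnan turn any learner for uniform classification noise (CN) into a learner for constant-partition classification noise (CPCN). Their proof refines a partition with $k$ parts into $k^2$ cells, and it composes the learner's sample bound $p$ with itself. We show that black-box reductions which return one of the learner's hypotheses must pay for both steps.

Let $p(T)=dT^b$ with fixed $b\ge2$, and fix a noise bound in $[1/4,1/2)$. Consider reductions with polynomially many queries, and suppose that $k$ and $d$ exceed a polylogarithmic threshold. Up to polylogarithmic factors, the optimal sample size for a small error $\varepsilon$ is $k^2p(p(1/\varepsilon))$ when the reduction must return one of the learner's hypotheses, and $k^2p(1/\varepsilon)$ otherwise.

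For partitions that ignore the label, the two answers become $k\,p(\sqrt{p(1/\varepsilon)})$ and $k\,p(1/\varepsilon)$. No complexity assumption is used.

**Keywords:** PAC learning, constant-partition classification noise, black-box reductions, sample complexity, lower bounds.

## 1 Introduction

This paper measures how many examples it costs to pass from one model of label noise to another.

In the CN model (Angluin & Laird, 1988), all labels are flipped at the same rate. In the CPCN model (Decatur, 1997), the labelled space is divided into $k$ known parts, each with its own unknown rate. Ralaivola, Denis & Magnan (2006) proved that the same classes are efficiently learnable in both models, by the same representation classes.

Their reduction is expensive. Suppose that the CN learner needs $m=p(1/\varepsilon)$ examples to reach error $\varepsilon$. The reduction divides the input space into $l\le k^2$ cells and learns each cell to error about $1/(lm)$. It then relabels $m$ fresh points and calls the learner once more. This takes at least $lm\,p(lm)$ examples, and the authors ask for less demanding algorithms.

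Our main contribution is a set of lower bounds for reductions that use the learner as a black box. Our second contribution is a refinement of the original reduction that meets them. Call a reduction *conservative* if, like the original one, it returns a hypothesis produced by the learner. For $p(T)=dT^b$ with $b\ge2$, the optimal sample sizes are the following, up to polylogarithmic factors.

| Partition | Arbitrary output | Conservative |
|---|---|---|
| General | $k^2d/\varepsilon^{b}$ | $k^2d^{\,1+b}/\varepsilon^{b^2}$ |
| Independent of the label | $kd/\varepsilon^{b}$ | $kd^{\,1+b/2}/\varepsilon^{b^2/2}$ |

The table assumes polynomially many queries, a fixed noise bound in $[1/4,1/2)$, $\varepsilon$ below an absolute constant, and $k,d$ above a polylogarithmic threshold (Corollary 1). In this range, keeping the representation class squares the exponent of $1/\varepsilon$ for general partitions. For learners that are polynomial only at each fixed accuracy, a polynomial conservative reduction need not exist (Corollary 2).

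We know of no earlier lower bound on the overhead of these reductions. The overhead is not statistical: empirical risk minimization over a known class has a sample bound independent of $k$ (Massart & Nédélec, 2006). Hardness results for nonuniform noise, such as that of Nasser & Tiegel (2022), hide the noisy region, whereas our partition is public.

The closest techniques are the black-box boosting barriers of Kalai & Servedio (2005) and Diakonikolas et al. (2021). From them we borrow a learner that conceals a rare random class and memorizes frequent points. We also use the familiar fact that class proportions and noise rates can mask each other (Blanchard et al., 2016). The new ingredient is a test that prevents a reduction from pooling examples from many parts.

Section 2 defines the reductions. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses the restrictions on the parameters.

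## 2 Preliminaries

### 2.1 Noise Models

Let $c:\mathcal X\to\{0,1\}$ be a concept and $D$ a distribution on $\mathcal X$. The error of $h$ is $\mathrm{err}_D(h)=P_{x\sim D}(h(x)\ne c(x))$.

A *CPCN oracle* is specified by a partition of $\mathcal X\times\{0,1\}$ into at most $k$ parts and by a rate at most $\eta_0<1/2$ for each part. It draws $x\sim D$ and flips the label $c(x)$ at the rate of the part containing $(x,c(x))$. A *CN oracle* has a single rate. A *class-conditional* (CCCN) oracle has a rate $\eta^+$ for positive points and a rate $\eta^-$ for negative points.

The *cell* of $x$ is determined by the two parts containing $(x,1)$ and $(x,0)$. There are at most $k^2$ cells, and the noise is class-conditional in each. A partition is *label-blind* if $(x,0)$ and $(x,1)$ always lie in the same part. It then has at most $k$ cells, each with uniform noise.

### 2.2 Learners and Reductions

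A function $p:[1,\infty)\to[1,\infty)$ is *admissible* if $p(T)/T^2$ is nondecreasing.

**Definition 1 ($p$-learner)**
*A call $(T,q,S)$ consists of a real $T\ge1$, an integer $q\ge4$ and a list $S$ of $s=\lceil q^4p(T)\rceil$ labelled points. A $p$-learner for a class $\mathcal C$ answers every call with a hypothesis. If $S$ is drawn from a CN oracle with any $c\in\mathcal C$, any $D$ and any rate $\eta\le1/2-1/q$, the hypothesis has error at most $1/T$ with probability at least $1-1/q$.*

The factor $q^4$ is a normalization. The upper bounds use one constant value of $q$. The lower bounds extend to larger factors, since a learner may ignore examples.

**Definition 2 (Reduction)**
*A reduction knows $p$, $\varepsilon$, $\eta_0$ and the partition. It may draw CPCN examples, call a learner $\mathcal A$ on arbitrary lists, and evaluate the returned hypotheses at arbitrary points. Its output is a function determined by what it has seen, its coins and the returned hypotheses. For every domain, class, $p$-learner and CPCN oracle with at most $k$ parts, the output must have error at most $\varepsilon$ with probability at least $2/3$.*

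*Its sample size $N$ bounds the number of examples drawn. Its budget $Q$ bounds the total number of examples drawn, examples passed to $\mathcal A$, and evaluations. It is conservative if its output is one of the hypotheses returned by $\mathcal A$.*

**Remark 1**
The reduction knows the class only through $\mathcal A$, and all other computation is free. Conservativeness is what preserving an arbitrary representation class requires. For instance, if each hypothesis of a deterministic learner is represented by a call that produces it, then writing down a representation amounts to making one last call.

We use Hoeffding's inequality and two Chernoff bounds. If $Z$ is a sum of independent variables in $[0,1]$, then $P(Z\le EZ/2)\le e^{-EZ/8}$, and $P(Z\ge(1+t)u)\le e^{-t^2u/3}$ for $u\ge EZ$ and $0<t\le1$.

## 3 Upper Bounds

**Theorem 1**
*Fix $\eta_0<1/2$. There is a constant $C_0$ with the following property. Let $p$ be admissible, $0<\varepsilon<1$ and $m=p(1/\varepsilon)$. In each case below, some reduction has sample size at most $C_0\,l\ln(2km)\,p(C_0T)$ and a budget polynomial in this bound.*

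| $(l,T)$ | Arbitrary output | Conservative |
|---|---|---|
| General | $(k^2,\ 1/\varepsilon)$ | $(k^2,\ m)$ |
| Label-blind | $(k,\ 1/\varepsilon)$ | $(k,\ \sqrt m)$ |

### 3.1 Sketch of the Proof

We follow Ralaivola et al. (2006), with three changes. One sample serves all guesses of the noise rates. The accuracy requested in a cell depends on how many examples it receives. For label-blind partitions, we equalize the noise rates instead of removing the noise.

### 3.2 Formal Proof

Put $\gamma=1-2\eta_0$ and $q=\max(20,\lceil2/\gamma\rceil)$, so that $\eta_0\le1/2-1/q$. Constants in this section depend only on $\eta_0$.

**Lemma 1**
*There is a constant $C_1$ such that, for $T\ge1$ and $0<\delta\le1/2$, a total of $C_1\ln(2T/\delta)\,p(C_1T)$ CCCN examples suffices to find a hypothesis of error at most $1/T$ with probability at least $1-\delta$.*

**Proof.** We use the renoising step of Ralaivola et al.; see also Blum & Mitchell (1998). Suppose that $\Delta=\eta^+-\eta^-\ge0$. Changing each label 0 into 1 with probability $\rho=\Delta/(1+\Delta)$ makes both rates equal to $\eta^+/(1+\Delta)\le\eta_0$. The case $\Delta<0$ is symmetric.

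Let $T'=4T/\gamma$ and $s=\lceil q^4p(T')\rceil$. On one batch of $s$ examples, try both directions and every $\rho$ in a grid of step $1/(10s)$, calling $\mathcal A$ with parameters $(T',q)$ each time. One of these lists can be coupled with a CN sample so that they agree with probability at least $9/10$. After $\lceil\ln(2/\delta)\rceil$ batches, some candidate has error at most $\gamma/(4T)$, except with probability $\delta/2$.

The noisy error of any $h$ exceeds that of $c$ by an amount between $\gamma\,\mathrm{err}_D(h)$ and $\mathrm{err}_D(h)$. With $O(T^2\ln(s/\delta))$ fresh examples, we estimate all noisy errors within $\gamma/(4T)$, except with probability $\delta/2$. The empirically best candidate then has error at most $1/T$. Finally, $T^2\ln p(T')\le(1+2\ln T')p(T')$, which gives the stated size. □

**Lemma 2**
*Let there be $l$ cells, with masses $D_i$, and let $T\ge1$. From $O(l\ln(2lT)\,p(C_1T))$ CPCN examples, one can find hypotheses $h_i$ whose conditional errors $\varepsilon_i$ on their cells satisfy $\sum_iD_i\varepsilon_i^2\le41/T^2$ with probability at least $19/20$.*

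**Proof.** Let $\nu=C_1\ln(80lT)\,p(C_1T)$ and draw $N=\lceil2l\nu\rceil$ examples. If $N_i$ of them fall in cell $i$, put $T_i=T\min(1,\sqrt{N_i/\nu})$.

When $T_i\ge1$, admissibility gives $p(C_1T_i)\le(T_i/T)^2p(C_1T)$. The cell therefore has enough examples for Lemma 1 with parameters $T_i$ and $\delta=1/(40l)$. When $T_i<1$, take $h_i=0$. With probability at least $39/40$, all cells satisfy
$$\varepsilon_i^2\le\frac1{T^2}+\frac{2\nu}{T^2(N_i+1)}.$$
Since $E[D_i/(N_i+1)]\le1/N$, the $D_i$-weighted sum of the last terms has expectation at most $1/T^2$. Markov's inequality finishes the proof. □

**Proof of Theorem 1.** Let $h$ equal $h_i$ on cell $i$. By Cauchy–Schwarz, Lemma 2 gives $\mathrm{err}_D(h)\le7/T$. Taking $T=7/\varepsilon$ settles both cases with arbitrary output.

Now let $s=\lceil q^4m\rceil$. For a general partition, take $T=70s$ and label $s$ fresh points by $h$. All these labels are correct with probability at least $9/10$. Return the answer of $\mathcal A$ on this list, with parameters $(1/\varepsilon,q)$.

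For a label-blind partition, take $T=200\sqrt s$, and let $\eta_i$ be the rate in cell $i$. On $\lceil lT^2\rceil$ fresh examples, compute the disagreement frequency of $h_i$ in each cell, using 0 for an empty cell. Clip it to $[0,\eta_0]$ to obtain $\hat\eta_i$.

The true disagreement probability is within $\varepsilon_i$ of $\eta_i$. A frequency based on $j\ge0$ examples has mean squared error at most $1/(j+1)$. As in Lemma 2, the weighted sum of squared sampling errors is thus at most $20/T^2$ with probability $19/20$. In that case,
$$\sum_iD_i(\hat\eta_i-\eta_i)^2\le2(41+20)/T^2=122/T^2 .$$

Put $\bar\eta=1/2-1/q$. Draw $s$ fresh examples and flip each label in cell $i$ with probability $f_i$, where $(1-2f_i)(1-2\hat\eta_i)=1-2\bar\eta$. The resulting rate differs from $\bar\eta$ by $(1-2f_i)|\eta_i-\hat\eta_i|$.

The Kullback–Leibler divergence of a Bernoulli law of mean $t$ from one of mean $\bar\eta$ is at most $5(t-\bar\eta)^2$. The list therefore has divergence at most $610s/T^2<1/50$ from a CN sample, and total variation distance below $1/10$ by Pinsker's inequality. Return the answer of $\mathcal A$ on it.

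In every case the failure probability is at most $3/20+1/10<1/3$, and the budget is polynomial. □

## 4 Lower Bounds

**Theorem 2**
*There is an absolute constant $C$ with the following property. Let $Q\ge C$ be an integer and put $\Lambda=C\ln^4Q$. Suppose that $p$ is admissible and that*
$$p(1)\ge\Lambda,\qquad C\ln Q\le k\le Q,\qquad 1/Q\le\varepsilon\le1/C,\qquad\eta_0\ge1/4 .$$
*Put $m'=p(1/(C\varepsilon))$. In each case below, every reduction with budget $Q$ has sample size greater than $l\,p(T_*)/\Lambda$.*

| $(l,T_*)$ | Arbitrary output | Conservative |
|---|---|---|
| General | $(k^2,\ 1/(C\varepsilon))$ | $(k^2,\ m'/\Lambda)$ |
| Label-blind | $(k,\ 1/(C\varepsilon))$ | $(k,\ \sqrt{m'/\Lambda})$ |

### 4.1 Sketch of the Proof

The cells form a grid. The noise rate of positive points depends on a secret bit of the row, and that of negative points on a secret bit of the column. Positive points have a small density, of order $a$. This density is tuned so that the oracle's labels reveal nothing about the bits.

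The learner knows the target. If a call draws on many rows or many columns, the learner checks that its noise is uniform. We show that a reduction fails this check once it uses about $1/a$ points from many rows, or about $1/a^2$ points from many columns.

A call confined to few rows receives a hypothesis that is wrong elsewhere. This hypothesis also ignores the positive points, unless the call holds about $p(1/a)$ distinct examples. The reduction must therefore collect that many examples in a few cells, which takes about $l\,p(1/a)$ draws.

A call at accuracy $\varepsilon$ has about $m$ points, so the row check allows $1/a\approx m$. A label-blind partition offers only the column check, which allows $1/a\approx\sqrt m$.

### 4.2 Formal Proof

Fix a case of the table, and suppose that a reduction has budget $Q$ and sample size $N\le l\,p(T_*)/\Lambda$. We may assume $N\le Q$. Put
$$\lambda=\lceil20\ln Q\rceil,\quad K=2\lambda\Big\lfloor\frac k{4\lambda}\Big\rfloor,\quad r=\Big\lfloor\frac1{5\varepsilon}\Big\rfloor,\quad M=Q^3,\quad a=\frac1{128T_*}.$$
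The constant $C$ is chosen last, so $\Lambda/\lambda^4$ exceeds any absolute constant that we need. We have $k/4\le K\le k/2$, $T_*\ge1$ and $r/4\ge1/(C\varepsilon)\ge1$.

**The instance.** For general partitions we use the *grid*, whose cells are all pairs $(u,v)\in[K]^2$, and we put $\kappa=1$. For label-blind partitions we use the *diagonal*, whose cells are the pairs $(v,v)$, and we put $\kappa=2$. We call $u$ the row and $v$ the column. Let $l_0$ be the number of cells. In all four cases,
$$\Lambda T_*^{\kappa}\le p(r/4),\qquad N\le16\,l_0\,p(T_*)/\Lambda. \tag{1}$$
Indeed, $\Lambda T_*^\kappa\le m'\le p(r/4)$ and $l\le16l_0$.

A point of $\mathcal X$ consists of a cell, a slice in $[r]$ and a name in $[M^2]$. For each cell and slice, choose independently a uniformly random set of $M$ names. The resulting points are *valid*. Let $V$ be their set, and let $D$ be uniform on $V$.

Split the rows into $2\lambda$ equal groups. A *block* is the set of valid points with a given group and slice. There are $2\lambda r$ blocks, all of the same size.

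Choose independent uniform bits $\tau_u$ and $\sigma_v$. In cell $(u,v)$, the oracle labels a negative point 1 with probability $\mu^-$, and a positive point 1 with probability $\mu^+$, where
$$\mu^-=\frac14-(1+\sigma_v)a,\qquad \mu^+=\begin{cases}3/4+\tau_u/8&\text{on the grid,}\\ 1-\mu^-&\text{on the diagonal.}\end{cases}$$
The pair $(\mu^+,\mu^-)$ is the *type* of the cell. There are at most four types, and all noise rates lie in $[1/8,1/4]$.

On the grid, this is CPCN noise with $2K\le k$ parts: the part of $(x,1)$ is given by its row, and that of $(x,0)$ by its column. On the diagonal, it is label-blind noise with $K$ parts. Neither partition depends on the random choices.

The target $c$ is 0 outside $V$. Each valid point is independently positive with probability
$$\alpha=\frac{1/4-\mu^-}{\mu^+-\mu^-}\in[a,4a].$$
Thus $\alpha\le1/32$, and $\alpha\mu^++(1-\alpha)\mu^-=1/4$ in every cell.

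**The learner.** Consider a call $(T,q,S)$ with $S=((x_j,z_j))_{j\le s}$. Put
$$L=4q^2\ln s,\qquad\theta=\frac s{4\lambda T},\qquad n_1=\frac{10^6q^2L}{a},\qquad n_2=\frac{10^6q^2L}{a^2}.$$
A position $j$ is *rare* if $x_j$ is valid and occurs at most $L$ times in $S$. A block is *thin* if it holds fewer than $\theta$ rare positions.

Scan the rows in order, collecting all rare positions of each row. Whenever at least $n_1$ positions have been collected, close a *row bundle* and start again. Discard the final remainder. Form *column bundles* in the same way with threshold $n_2$. On the diagonal, form only column bundles. The list is *spread* if it has at least $\lambda$ row bundles or at least $\lambda$ column bundles.

For a set $J$ of positions, write $J_i=\{j\in J:c(x_j)=i\}$. We say that $J$ *passes at $\eta$* if
$$\Big|\,\#\{j\in J_i:z_j\ne i\}-\eta|J_i|\,\Big|\le\sqrt{L|J_i|}\qquad\text{for }i=0,1. \tag{2}$$
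Split each bundle into classes according to type. The list *passes the audit* if, for some multiple $\eta$ of $1/s$ in $[0,1/2-1/q]$, every class of every bundle passes at $\eta$.

When at least $\lambda$ blocks are thin, define the *decoy* hypothesis as follows. At a point occurring at least $L/4$ times, it gives the majority label in $S$, with ties broken to 0. Elsewhere, it is 1 on the first $\lambda$ thin blocks and 0 outside them.

**Algorithm 1** The learner $\mathcal A$

1. If $S$ is spread, return $c$ if $S$ passes the audit, and the constant 1 otherwise.
2. If $S$ is not spread, return the decoy provided that at least $\lambda$ blocks are thin and fewer than $\lambda\theta$ rare positions have $c(x_j)=1$. Otherwise return $c$.

**Lemma 3**
*For every outcome of the random construction, $\mathcal A$ is a $p$-learner for $\{c\}$.*

**Proof.** Let $S$ come from a CN oracle with an arbitrary distribution $D'$ and a rate $\eta\le1/2-1/q$. Call $x$ *light* if $D'(x)\le L/(2s)$. Consider the following events.

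(a) Every point that is not light occurs at least $L/4$ times. This fails with probability at most $se^{-L/16}$.

(b) No light point occurs more than $L$ times. For each position, apply the Chernoff bound to the other occurrences of its point. The failure probability is at most $se^{-L/16}$.

(c) The majority label is correct at every point occurring at least $L/4$ times. This fails with probability at most $se^{-L/(2q^2)}$.

(d) The list passes the audit. Given the points, at most $2s$ nonempty sets $J_i$ are tested. At the true $\eta$, the left side of (2) exceeds half the right side with probability at most $2e^{-L/2}$. Rounding $\eta$ down to a multiple of $1/s$ changes the left side by at most $1\le\sqrt L/2$. So (d) fails with probability at most $4se^{-L/2}$.

(e) Whenever the light points of a block have mass at least $2\theta/s$, they occupy at least $\theta$ positions. If the light positive points have mass at least $2\lambda\theta/s$, they occupy at least $\lambda\theta$ positions. This fails with probability at most $(2\lambda r+1)e^{-\theta/4}$.

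Each of the first four failure probabilities is at most $1/s$. The last is at most $1/(2q)$, because $2\lambda r+1\le e^\lambda$ and $\theta\ge q^4\Lambda/(4\lambda)$. Their sum is at most $1/q$.

Suppose that all five events hold. By (d), the answer is $c$ or the decoy. Suppose it is the decoy. By (a) and (c), it errs only on light points that are positive or lie in its $\lambda$ thin blocks. By (b), all positions of light valid points are rare. Hence (e) bounds its error by $2\lambda\theta/s+2\lambda\theta/s=1/T$. □

The next lemma treats calls that are not spread.

**Lemma 4**
*Suppose that $s\le Q$ and that $S$ is not spread.*

1. *At least $\lambda$ blocks are thin.*
2. *If $S$ contains at most $2N/l_0+\lambda$ distinct valid points from each cell, it has at most $sT_*/T$ rare positions.*

**Proof.** Since $s\le Q$, we have $L\le q^2\lambda$. Hence $n_i\le C_2q^4\lambda T_*^{\,i}$ for $i=1,2$, with an absolute constant $C_2$.

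Fewer than $\lambda$ columns close a bundle, and the other columns together hold at most $\lambda n_2$ rare positions. On the grid, the same holds for rows with $n_1$. On the diagonal, rows and columns coincide. In both instances:

- outside a set of fewer than $\lambda$ rows, there are at most $\lambda n_\kappa$ rare positions;
- outside a set of fewer than $\lambda^2$ cells, there are at most $2\lambda n_2$ rare positions.

For the first claim, suppose that $T\le r/4$. Then at most $s/\theta=4\lambda T\le\lambda r$ of the $2\lambda r$ blocks are not thin. If instead $T>r/4$, monotonicity of $p(T)/T$ and (1) give
$$\theta r\ge q^4p(r/4)/\lambda\ge q^4\Lambda T_*^\kappa/\lambda\ge2n_\kappa .$$
At least $\lambda$ groups avoid the exceptional rows. They contain at least $\lambda r$ blocks, of which at most $\lambda n_\kappa/\theta\le\lambda r/2$ are not thin. This leaves at least $\lambda$ thin blocks.

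The second claim is trivial for $T\le T_*$. For $T>T_*$, we have $sT_*/T\ge q^4p(T_*)$. By (1), the number of rare positions is at most
$$2\lambda n_2+\lambda^2L\Big(\frac{2N}{l_0}+\lambda\Big)\le q^4\Big(2C_2\lambda^2T_*^2+\frac{32\lambda^3p(T_*)}{\Lambda}+\lambda^4\Big).$$
This is at most $q^4p(T_*)$, because $p(T_*)\ge\Lambda T_*^2$. □

**What the examples reveal.** Draw the $N$ oracle examples in advance and call them the *data*. Condition on $V$ and on the data points, and assume that these points are distinct. Whatever the secret bits, the labels are independent Bernoulli variables of mean $1/4$.

Now condition on the labels too, and write $P^*$ for the resulting law. Under $P^*$, the secret bits are still independent and uniform. Given the bits, the values of $c$ are independent. At a data point with oracle label $y$, Bayes' rule gives
$$P^*(c(x)=1\mid\tau,\sigma)=\alpha\,w(\mu^+,y),\qquad P^*(c(x)=0\mid\tau,\sigma)=(1-\alpha)\,w(\mu^-,y), \tag{3}$$
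where $w(\mu,1)=4\mu$ and $w(\mu,0)=4(1-\mu)/3$. The function $w$ is affine in $\mu$, and $1/6\le w\le4$ for $\mu\in[1/8,7/8]$.

A call is *grounded* if each of its valid points is a data point. Its labels $z_j$ may be arbitrary. For a rare position $j$, let $y_j$ denote the oracle label of $x_j$.

The key lemma says that no choice of labels suits both values of a secret bit.

**Lemma 5**
*Fix a grounded call, a number $\eta\in[0,1/2-1/q]$ and a set $J$ of rare positions. Take two assignments of the secret bits, under each of which $J$ has a single type. Suppose that one of the following holds.*

1. *The two values of $\mu^+$ are $3/4$ and $7/8$, and $|J|\ge n_1/4$.*
2. *The two values of $\mu^-$ differ, and $|J|\ge n_2/4$.*

*Then, given one of the two assignments, $J$ passes at $\eta$ with $P^*$-probability at most $1/2$.*

**Proof.** Let $n=|J|$, and define the affine functions
$$F(\mu)=\sum_{j\in J}w(\mu,y_j)(z_j-1+\eta),\qquad G(\mu)=\sum_{j\in J}w(\mu,y_j)(z_j-\eta).$$
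They do not depend on the secret bits. On $[1/8,7/8]$ they satisfy
$$G(\mu)-F(\mu)=(1-2\eta)\sum_{j\in J}w(\mu,y_j)\ge\frac n{3q}. \tag{4}$$

Fix an assignment under which $J$ has type $(\mu^+,\mu^-)$ and passes with probability greater than $1/2$. The left sides of (2) are the absolute values of
$$X^+=\sum_{j\in J}c(x_j)(z_j-1+\eta),\qquad X^-=\sum_{j\in J}(1-c(x_j))(z_j-\eta).$$
By (3), their means are $\alpha F(\mu^+)$ and $(1-\alpha)G(\mu^-)$. Each point occurs at most $L$ times and is positive with probability at most $4\alpha$. Both variances are therefore at most $4\alpha Ln$, and $E|J_1|\le4\alpha n$.

By the inequalities of Chebyshev and Markov, each of the three events
$$|X^+-EX^+|>\sqrt{24\alpha Ln},\qquad|X^--EX^-|>\sqrt{24\alpha Ln},\qquad|J_1|>24\alpha n$$
has probability at most $1/6$. Some outcome thus passes and avoids all three. It follows that
$$\alpha|F(\mu^+)|\le2\sqrt{24\alpha Ln},\qquad(1-\alpha)|G(\mu^-)|\le\sqrt{Ln}+\sqrt{24\alpha Ln}.$$
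Since $a\le\alpha\le1/32$, we obtain
$$|F(\mu^+)|\le10\sqrt{Ln/a},\qquad|G(\mu^-)|\le2\sqrt{Ln}. \tag{5}$$

Suppose that (5) holds for both assignments.

In case 1, it bounds $F$ at $3/4$ and at $7/8$. Affine extrapolation gives $|F|\le130\sqrt{Ln/a}$ on $[0,1]$. Then (4) at $\mu^-$ gives $n/(3q)\le132\sqrt{Ln/a}$. Hence $n\le396^2q^2L/a<n_1/4$, a contradiction.

In case 2, it bounds $G$ at two points at distance $a$, so $|G|\le6\sqrt{Ln}/a$ on $[0,1]$. Then (4) at $\mu^+$ gives $n/(3q)\le16\sqrt{Ln}/a$. Hence $n\le48^2q^2L/a^2<n_2/4$, again a contradiction. □

**Lemma 6**
*A fixed grounded call that is spread and has $s\le Q$ passes the audit with $P^*$-probability at most $Q^{-4}$.*

**Proof.** The bundles depend only on the call and on $V$. Fix $\eta$. Suppose that there are at least $\lambda$ row bundles, and condition on the column bits.

Within one bundle, pair each assignment of its row bits with the complementary assignment. The two assignments split the bundle into the same classes. The largest class has at least $n_1/4$ positions, and complementation changes its $\mu^+$. By Lemma 5, this class passes with probability at most $1/2$ under one of the two assignments. Averaging over the pairs, all classes of the bundle pass with probability at most $3/4$.

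Different row bundles involve disjoint rows, so these events are independent. They all occur with probability at most $(3/4)^\lambda\le Q^{-5}$.

If there are at least $\lambda$ column bundles, condition on the row bits and complement the column bits. Case 2 of Lemma 5 gives the same bound, on the grid and on the diagonal. Finally, sum over at most $Q$ values of $\eta$. □

Let $\mathcal A_0$ return the constant 1 on spread lists and the decoy on the others. By Lemma 4, it is defined on all calls within the budget. It depends on $V$, but not on $c$ or on the secret bits.

**Proposition 1**
*Run the reduction with $\mathcal A$ and with $\mathcal A_0$, on the same data and coins. With probability at least $1-4/Q$, the two runs receive the same hypotheses and have the same output.*

**Proof.** Consider the run with $\mathcal A_0$. We exclude three events.

First, two data points coincide with probability at most $N^2/M\le1/Q$.

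Second, some cell receives more than $2N/l_0+\lambda$ data points with probability at most $l_0e^{-\lambda/6}\le1/Q$.

Third, the reduction may submit a valid point outside the data, in a call or for an evaluation. Given the data, the run can be simulated by asking, for at most $Q$ points, whether they are valid. While all answers outside the data are negative, $V$ remains uniform among the sets consistent with them. A new point is then valid with probability at most $M/(M^2-2Q)\le2/M$. This event therefore has probability at most $2Q/M\le1/Q$.

Fix $V$, data and coins that avoid these events. The calls to $\mathcal A_0$ are now fixed and grounded, and the remaining randomness has law $P^*$. We bound the probability that $\mathcal A$ answers one of them differently.

For a spread call, Lemma 6 gives the bound $Q^{-4}$.

For any other call, Lemma 4 shows that the answers agree unless at least $\lambda\theta$ rare positions are positive. By (3), each point is positive with probability at most $16a$. By Lemma 4, the expected number of positive rare positions, given the secret bits, is at most
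$$16a\,\frac{sT_*}T=\frac s{8T}=\frac{\lambda\theta}2 .$$
This number is a sum of independent variables in $[0,L]$. It reaches $\lambda\theta$ with probability at most $e^{-\lambda\theta/(6L)}\le Q^{-4}$, since $\lambda\theta/L\ge\Lambda/\lambda$.

There are at most $Q$ calls. If $\mathcal A$ answers all of them as $\mathcal A_0$ does, the two runs coincide. □

**Proof of Theorem 2.** Let $f$ be the output of the run with $\mathcal A_0$.

Suppose first that the reduction is conservative. Then $f$ is the constant 1 or a decoy. Each block has at least $M$ points, so with probability at least $1-1/Q$, at most a quarter of every block is positive. The constant 1 then has error at least $3/4$. A decoy memorizes at most $Q\le M/4$ points, so it is wrong on at least half of each of $\lambda$ blocks. Its error is at least $1/(4r)>\varepsilon$.

For arbitrary output, we have $a=C\varepsilon/128>4\varepsilon$. The function $f$ is determined by $V$, the data and the coins. Given these and the secret bits, it misclassifies each valid point outside the data independently, with probability at least $\min(\alpha,1-\alpha)\ge a$. There are at least $|V|/2$ such points. Hence $\mathrm{err}_D(f)\ge a/4>\varepsilon$, except with probability $e^{-a|V|/16}\le1/Q$.

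By Proposition 1, the run with $\mathcal A$ succeeds with probability at most $5/Q<2/3$, averaged over the construction. The same bound holds for some fixed outcome of the construction. By Lemma 3, that outcome supplies a $p$-learner on which the reduction violates Definition 2. □

The two theorems now give the table of the introduction.

**Corollary 1**
*Fix $b\ge2$, $\eta_0\in[1/4,1/2)$ and a sufficiently large constant $B$. Let $p(T)=dT^b$ and $Q=\lceil(kd/\varepsilon)^B\rceil$. Suppose that $\varepsilon\le1/C$, $k\ge C\ln Q$ and $d\ge C\ln^4Q$. In each of the four cases, the least sample size of a reduction with budget $Q$ is the one given in Section 1, up to a factor $(\ln Q)^{O(1)}$.*

**Proof.** For large $B$, the reductions of Theorem 1 fit within the budget. Substitute $p(T)=dT^b$ into Theorems 1 and 2. □

**Corollary 2**
*Fix $\eta_0\in[1/4,1/2)$. Let $p(T)=d^{\,T}$, $k=d$ and $\varepsilon=1/C$. For large $d$, there is a reduction with budget polynomial in $d$, but no conservative reduction with budget at most $\exp(d^{1/5})$.*

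**Proof.** The function $p$ is admissible for $d\ge e^2$, so Theorem 1 gives the first claim. For the second, take $Q=\lfloor\exp(d^{1/5})\rfloor$. Then $\Lambda\le Cd^{4/5}\le d$ and $m'=d$. Theorem 2 requires more than $p(d/\Lambda)\ge d^{\,d^{1/5}/C}>Q$ examples. □

## 5 Bounds on the Parameters

Some lower bound on $k$ is necessary in Theorem 2. If all rates are known, the two renoising steps of Section 3 turn CPCN noise into uniform noise. Their flip probabilities are Lipschitz functions of the rates. One can therefore try all rate vectors in a grid of step $\Theta(1/m)$ on a single sample, and select a hypothesis as in Lemma 1. This conservative reduction uses $O(m+k\varepsilon^{-2}\ln m)$ examples and has budget $m^{O(k)}$. Self-composition is thus avoidable when $k$ is a small multiple of $\ln Q/\ln m$, while Theorem 2 applies from $k=C\ln Q$ on.

The quadratic growth of $p$ is not needed for self-composition. Assume only that $p(T)/T$ is nondecreasing, and keep the other hypotheses of Theorem 2. Use the grid with row bundles only, take $T_*=m'/\Lambda$, and suppose that $N\le k\,p(T_*)/\Lambda$. In Proposition 1, count data points by row instead of by cell. The count in the second part of Lemma 4 becomes
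$$\lambda n_1+\lambda L(2N/K+\lambda)\le q^4p(T_*),$$
and the other steps are unchanged. Every conservative reduction for general partitions therefore needs more than $k\,p(m'/\Lambda)/\Lambda$ examples. Even for $p(T)=dT$, this is $kd^2/(C\varepsilon\Lambda^2)$. We do not claim tightness for subquadratic $p$.

## 6 Conclusion and Outlook

In the range of Corollary 1, the costly steps in the proof of CN = CPCN are necessary for black-box reductions. A partition of the labelled space into $k$ parts costs a factor $k^2$, although it has only $k$ unknown rates. Keeping the representation class replaces $p(1/\varepsilon)$ by $p(p(1/\varepsilon))$, or by $p(\sqrt{p(1/\varepsilon)})$ for label-blind partitions.

These bounds do not exclude better algorithms for particular classes, such as halfspaces. It remains open whether an explicit class exhibits the same costs under a standard cryptographic assumption. The exact cost for subquadratic $p$ is also open.

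## References

ANGLUIN D. & LAIRD P. (1988). Learning from noisy examples. *Machine Learning*, **2**, 343–370.

BLANCHARD G., FLASKA M., HANDY G., POZZI S. & SCOTT C. (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electronic Journal of Statistics*, **10**. arXiv:1303.1208.

BLUM A. & MITCHELL T. (1998). Combining labeled and unlabeled data with co-training. In *Proc. of COLT*.

DECATUR S. E. (1997). PAC learning with constant-partition classification noise and applications to decision tree induction. In *Proc. of ICML*.

DIAKONIKOLAS I., IMPAGLIAZZO R., KANE D., LEI R., SORRELL J. & TZAMOS C. (2021). Boosting in the presence of Massart noise. In *Proc. of COLT*. arXiv:2106.07779.

KALAI A. T. & SERVEDIO R. A. (2005). Boosting in the presence of noise. *Journal of Computer and System Sciences*, **71**, 266–290.

MASSART P. & NÉDÉLEC É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, **34**, 2326–2366.

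NASSER R. & TIEGEL S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. In *Proc. of COLT*. arXiv:2201.09818.

RALAIVOLA L., DENIS F. & MAGNAN C. N. (2006). CN = CPCN. In *Proc. of ICML*. See also their *Bruits de classification constant et constant par morceaux : égalité des ensembles de classes de concepts apprenables*.
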